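# On the Number of Examples Needed to Recognize 3-D Objects without Correspondence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edelman [1] bounded the number of examples needed to learn a 3-D object with $k$ features by a quantity linear in $k$. In the absence of feature correspondence, his bound also carries the size of the retina as a factor. This note asks how far such bounds can be improved when the pose is unknown, each feature may be displaced by one unit, and images at least $\gamma$ units from every view must be rejected. Without correspondence, for every fixed $\gamma>1$ and fixed small error parameters, the worst-case number of labeled examples is $\Theta(k\log k)$, for both rigid and affine poses. Learning from positive examples alone takes at least $k^{2-o(1)}$ examples for rigid poses and $k^{3-o(1)}$ for affine poses. In contrast, with correspondence, affine poses, and $\gamma>3$, a number of positive examples independent of $k$ suffices.**

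***Index Terms*—Correspondence, learning from examples, lower bounds, object recognition, VC dimension.**

## I. Introduction

### A. Background

Shvaytser [2] showed that certain visual concepts defined on pixels cannot be learned from a feasible sample. Edelman [1] proposed to measure an object by its number $k$ of fuzzily located features instead. He obtained sample sizes proportional to $6k$ when image features are matched to object features and the transformation is given, and to $nk$ when they are superposed on a retina with $n$ receptors. He also reported linear growth in $k$ for an algorithm, LEARN-CLF, that stores positive examples.

This suggests that losing correspondence costs only a larger coefficient, and that a finer analysis might remove the factor $n$. We show that no linear law of this kind holds once the location uncertainty is made explicit. Section II proves that the worst-case rate for labeled examples is $k\log k$. Section III proves that for positive examples it is at least nearly quadratic for rigid poses, and nearly cubic for the affine poses considered in [1]. These results hold for every fixed ratio $\gamma>1$ between the displacement that must be rejected and the displacement that must be tolerated.

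We use the following standard notions. Suppose that each object declares some images *positive* and some others *negative*.

**Definition:** A learner *succeeds from $m$ labeled examples* if the following holds for every object and every distribution on its positive and negative images. Given $m$ independent labeled draws, it returns, with probability at least $1-\delta$, a classifier of error at most $\varepsilon$.

A learner *succeeds from $m$ positive examples* if the following holds for every object and all distributions $D^+$ on its positive images and $D^-$ on its negative images. Given $m$ independent draws from $D^+$, it returns, with probability at least $1-\delta$, a classifier whose miss rate under $D^+$ and false alarm rate under $D^-$ are at most $\varepsilon$.

The least such sample sizes are denoted by $m$ and $m^+$. The form of the classifier and the running time are unrestricted.

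### B. Previous Work on Learning Point Patterns

General upper bounds on the Vapnik–Chervonenkis (VC) dimension of geometric classes are due to Goldberg and Jerrum [3] and to Ben-David and Lindenbaum [4]. Our upper bound uses their method. Learning point patterns on a line under the Hausdorff distance was studied in [5].

The closest lower bounds known to us concern Hausdorff balls whose centers have $k$ points [6], [7]. In terms of $k$, they are $\Omega(k)$ in the plane and $\Omega(k\log k)$ in dimension at least four. They involve no change of pose and use a sharp acceptance threshold. Such constructions cannot give our results: with a fixed pose and $\gamma>3$, the triangle inequality prevents even two images from being shattered.

Concepts with a margin are instances of the partial concepts of [8]. For balls of bounded position in $L_p$ spaces, $p<\infty$, a margin removes the dependence on dimension [9]. We find that it does so for affine recognition with correspondence when $\gamma>3$, but not for recognition without correspondence.

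Learning from positive examples was studied by Natarajan [10], and its sample size is governed by a star number [11]. Our contribution is the construction of large stars of views. These have no counterpart for exact projections in known directions, where any $k+1$ views determine a $k$-point set by the theorem of Rényi and Heppes [12].

## II. Recognition of 3-D Objects: Labeled Examples

### A. A Formulation with Location Uncertainty

An *object* is a tuple $X=(x_1,\dots,x_k)$ of points of $\mathbb R^3$, not necessarily distinct. A *pose* is a map $\varphi(x)=Lx+o$ into $\mathbb R^2$. The *affine* family allows every $2\times3$ matrix $L$, and the *rigid* family requires orthonormal rows.

Without correspondence, an *image* is a multiset of $k$ points in the plane. The bottleneck distance $d_B$ between two images is the minimum, over bijections, of the largest displacement. The Hausdorff distance $d_H$ is at most $d_B$.

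Fix $\gamma>1$ and one of the two families. An image $v$ is

- *positive* for $X$ if $d_B(\varphi X,v)\le1$ for some pose $\varphi$;
- *negative* for $X$ if $d_B(\varphi X,v)\ge\gamma$ for every pose $\varphi$.

A blurred and sampled retinal image is a function of $v$. Our lower bounds therefore apply to every retina and every point spread function.

The constructions are easiest to describe using the shears
$$S_{s,t}(x,y,z)=(x+sy+tz,\;y).$$
Four extra features let us argue as though the shear were known.

**Lemma 1:** Consider finitely many objects $Y$ with $k'$ features, and finitely many pairs $(S_i,v_i)$ of a shear and a $k'$-point image. For every $k\ge k'+4$, there are objects $\hat Y$ and images $\hat v_i$ with $k$ points such that:

1. If $d_B(S_iY,v_i)\le2$, then $\hat v_i$ is positive for $\hat Y$ in the affine family. If all the shears have $s=0$, the pose can be a rotation about the $y$-axis followed by orthographic projection.
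2. If $d_H(S_iY,v_i)\ge6\gamma$, then $d_H(\varphi\hat Y,\hat v_i)\ge\gamma$ for every affine $\varphi$.

*Proof:* Give the four points $(\sigma,\sigma',\sigma\sigma')$, $\sigma,\sigma'=\pm1$, the weights $\lambda=(1,2,4,8)/15$. Translate them to points $p_j$ with $\sum\lambda_jp_j=0$. Their projections $\bar p_j$ to the first two coordinates are the corners of a square with $0$ in its interior.

Define anchors $A_j=\operatorname{diag}(R^2,R,R)p_j$. Add the anchors to every $Y$, and add the points $S_iA_j$ to $v_i$, obtaining $Y'$ and $v_i'$. For large $R$, every feature of $Y$ lies in the anchor tetrahedron, with barycentric coordinates $\lambda+o(1)$.

Suppose that $d_H(\varphi Y',v_i')<3\gamma$. Divide abscissas by $R^2$ and ordinates by $R$. In these coordinates, $\varphi Y'$ is within Hausdorff distance $o(1)$ of $\{\bar p_1,\dots,\bar p_4,0\}$, uniformly in $\varphi$.

Each corner is the unique maximizer of some linear functional on these five points, and every linear functional attains its maximum on $\varphi Y'$ at an anchor. Hence there is a permutation $\pi$ such that $A_j$ is sent to $\bar p_{\pi(j)}+o(1)$. All features of $Y$ are then sent to $\sum\lambda_j\bar p_{\pi(j)}+o(1)$. Some point must be sent near $0$, so this sum vanishes when $R$ is large. The weights have distinct subset sums. Thus $\pi$ preserves both $\sigma$ and $\sigma'$, and is the identity.

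In the original coordinates, it follows that $|\varphi A_j-S_iA_j|<3\gamma$. By convexity, $|\varphi y-S_iy|<3\gamma$ for all $y\in Y$. The anchor images are far from $\varphi Y$ and $v_i$, so $d_H(\varphi Y,v_i)<3\gamma$. Therefore $d_H(S_iY,v_i)<6\gamma$.

Fix such an $R$, and repeat one anchor and its images to reach $k$ points. If all the shears have $s=0$, also multiply all depths by a large number $K$. This does not change the set of affine views. Rotation through $t/K$ now sends the feature originally at $(x,y,z)$ to
$$\bigl(x\cos(t/K)+Kz\sin(t/K),\;y\bigr),$$
which is within $1$ of $S_{0,t}(x,y,z)$ for large $K$. Finally, shrink all objects and images by a factor of $3$. ∎

### B. Learnability Analysis

**Theorem 1:** Fix $\gamma>1$ and either family of poses. For sufficiently large $k$, $\varepsilon\le1/8$, and $\delta\le1/100$, recognition without correspondence has
$$m=\Theta\!\left(\frac{k\log k+\log(1/\delta)}{\varepsilon}\right),\tag{1}$$
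with constants depending only on $\gamma$. The lower bound holds even if all positive examples arise from rotations about one axis, and all negative examples have Hausdorff distance at least $\gamma$ from every affine view.

In this range of $\varepsilon$ and $\delta$, a class of VC dimension $V\ge2$ has sample complexity $\Theta((V+\log(1/\delta))/\varepsilon)$ [13]–[15]. It therefore suffices to bound the VC dimension of the sets of positive images by $O(k\log k)$, and to find $\Omega(k\log k)$ images on which objects realize every assignment of the labels positive and negative.

**The upper bound.** Suppose that membership in a class with $p$ real parameters is decided by a fixed Boolean formula in $s$ polynomial equalities and inequalities of degree at most $d$. Then the VC dimension is at most $2p\log_2(8eds)$ [3]. We obtain such a formula with $p=3k$, $d=O(1)$, and $s=k^{O(1)}$.

The poses form a closed semialgebraic set $\mathcal P\subseteq\mathbb R^8$. Order $\mathbb R^8$ by norm, breaking ties lexicographically, so that every nonempty closed set has a least element. The polynomials
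$$g_{ij}(\varphi)=|\varphi(x_j)-v_i|^2-1$$
lie in the 45-dimensional space of polynomials of degree at most two in $\varphi$. For a set $I$ of at most 45 pairs $(i,j)$, let $Z_I$ be their common zero set in $\mathcal P$. Call a point of $Z_I$ a *candidate* if it is least in some neighborhood within $Z_I$.

The candidates form a semialgebraic set. If it were infinite, it would contain an arc along which the order is strictly monotone, contradicting local minimality. Hence it is finite. Since its description has bounded length, its size is bounded by an absolute constant.

Suppose that $v$ is positive through a permutation $\pi$. Take the least pose $\varphi$ satisfying $g_{i\pi(i)}\le0$ for all $i$. Among the constraints that vanish at $\varphi$, choose a basis $I$ of their span. Near $\varphi$, every point of $Z_I$ satisfies all the constraints, so $\varphi$ is a candidate.

Positivity is thus a fixed Boolean function of the $k^{O(1)}$ statements "the $l$th candidate of $Z_I$ exists and satisfies $g_{ij}\le0$." Each is a first-order formula of bounded length in at most 46 features and 46 image points. Quantifier elimination turns each into $O(1)$ polynomial conditions of degree $O(1)$, as required.

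**The lower bound.** Each of $\Theta(k)$ features will carry $\Theta(\log k)$ bits in its depth, and different rotations will read different bits. Bit extraction is a familiar device in VC lower bounds [16]. The difficulty here is to hide all the features that are not being read, using only $O(k)$ additional features.

Put $W=\lceil6\gamma\rceil+1$ and $M=3W$. Let $b\ge1$, and let $q\ge M^{2b+1}$ be a multiple of 128. A *code* consists of $q$ pairs
$$(a_i,\omega_i)\in\{3,6,\dots,3q\}\times\{0,1\}^b.$$
At *stage* $j\in\{1,\dots,b\}$, its $i$th member occupies the *cell*
$$u_{ij}=a_i+\sum_{l\le j}\omega_{il}M^{j-l}\in[1,4q].\tag{2}$$
Note that $u_{ij}\equiv\omega_{ij}\pmod3$. The *pattern* of the code is $E=\{(j,u_{ij}):\omega_{ij}=1\}$. All patterns lie in a fixed set of at most $2bq$ pairs $(j,u)$ with $u\equiv1\pmod3$.

To *summarize* a multiset of $q$ cells, sort it, divide it into consecutive blocks of 128, and replace each entry by the maximum of its block. The *summary* $Q$ of a code lists the summaries of its $b$ stages. The next lemma fixes this coarse information by pigeonholing, as in Beck's partial coloring method [17].

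**Lemma 2:** There are a summary $Q_0$ and a set $Z$ of at least $bq/50$ pairs such that the patterns of codes with summary $Q_0$ shatter $Z$.

*Proof:* Choose a code uniformly at random, and let $H$ denote entropy in bits. Fix $j$. The numbers $u_{ij}-\omega_{ij}$, $1\le i\le q$, are independent multiples of 3, and each takes any given value with probability at most $1/q$. Thus each differs from all the others with probability at least $(1-1/q)^{q-1}\ge1/e$.

Condition on all the $a_i$ and all bits before stage $j$. This determines those numbers and the earlier stages of $E$. Stage $j$ of $E$ then reveals the fresh bit $\omega_{ij}$ of every member whose number is unshared. The chain rule gives $H(E)\ge bq/e$.

Each stage has at most
$$\binom{5q}{q/128}\le(640e)^{q/128}\le2^{11q/128}$$
summaries. Hence $H(E\mid Q)\ge(1/e-11/128)bq>bq/4$, and some summary $Q_0$ is compatible with more than $2^{bq/4}$ patterns. If these shattered no set of size at least $bq/50$, Sauer's lemma [18] would bound their number by
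$$\sum_{i\le bq/50}\binom{2bq}{i}\le2^{0.17bq},$$
a contradiction. ∎

A *comb* with tooth set $T\subseteq\{-5q,\dots,5q\}$ consists of the integer points of the *back* $[-5qW,5qW]\times\{W\}$ and of the *teeth* $\{uW\}\times[0,W]$, $u\in T$. Every point is taken 256 times. Identify cell $u$ with the point $(uW,0)$.

**Lemma 3:** Let $C$ be a comb, let $P$ be a multiset of $q$ cells of its tooth set, and let $P^*$ be the summary of $P$. Then $d_B(C\cup P,C\cup P^*)\le1$.

*Proof:* Join each entry that changes to its block maximum by a path of unit steps: up one tooth, along the back, and down another. The paths of a block stay between its minimum and maximum. Any abscissa lies in the ranges of at most two nonconstant blocks, so each comb point lies on at most 256 paths. Give each path its own copies of its interior points. Now advance the entry and these copies by one step along the path. ∎

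Let $D$ be large. From any $b$ codes with summary $Q_0$, build an object with the following parts, regarding combs as subsets of the plane $z=0$.

1. For each $c=1,\dots,b$, code $c$ contributes $q$ *free features*
$$\Bigl(DM^{-c}+Wa_i,\;0,\;W\sum_{l=1}^b\omega_{il}M^{-l}\Bigr).$$
2. For each $c$, *near comb* $c$ has teeth at all $u\not\equiv1\pmod3$. It is translated by
$$\Bigl(DM^{-c},\;0,\;W\sum_{1\le l\le b,\ l\ne c}M^l\Bigr).$$
3. For each $j=1,\dots,b$, *far comb* $j$ has teeth at all $u\ne0$. It is translated by $(-DM^j,0,D)$.

There are $O(bqW)$ features. Call the image point $(DM^{-c}+Wu,0)$ *cell $u$ of site $c$*. For each $c$ and each $(j,u)\in Z$, consider the shear $S_{0,t}$ with
$$t=M^j+M^{-c}+Wu/D.\tag{3}$$
Substitution gives the following positions, with errors at most $2W/(M-1)+O(1/D)$. These errors are less than $1$ for large $D$.

- Free feature $i$ of any code $c'$ lands at its stage-$j$ cell (2) of site $c'$.
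- The origin of near comb $c'$ lands at cell
$$\sum_{l\ne c'}M^{l+j}+\sum_{l\ne c',\ l\ge c}M^{l-c}\in[0,q]$$
of site $c'$. Modulo 3, this number is $1$ if $c'\ne c$ and $0$ if $c'=c$. In the first case, the comb has teeth at all cells of $[1,4q]$ congruent to $0$ or $1$. In the second, it has no tooth at cell $u$.
- The origin of far comb $j$ lands at cell $u$ of site $c$. It has teeth at every other cell of $[1,4q]$ there.

The other sites and the other far combs recede from site $c$ as $D\to\infty$.

Define the image $v_{c,j,u}$ to consist of all the projected combs, with the errors removed, together with the stage-$j$ part of $Q_0$ at every site. It does not depend on the chosen codes.

Suppose that $(j,u)$ is not in the pattern of code $c$. After the errors are removed, the free features of site $c$ all lie on teeth of far comb $j$. Those of every other site lie on teeth of their own near comb. Applying Lemma 3 to these $b$ distinct combs shows that the sheared object is within bottleneck distance $2$ of $v_{c,j,u}$.

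Suppose instead that $(j,u)$ is in the pattern of code $c$. A free feature then lands within $1$ of cell $u$ of site $c$, where neither comb has a tooth. That cell does not occur in stage $j$ of $Q_0$, because $Z$ is shattered and so some code with summary $Q_0$ leaves it empty. Every point of $v_{c,j,u}$ is therefore at least $W$ from the cell. The Hausdorff distance is at least $W-1\ge6\gamma$.

The $b$ codes can be chosen independently. Lemma 1 now gives $b|Z|\ge b^2q/50$ images on which every labeling is realized. For large $k$, take $b=\lfloor\frac13\log_Mk\rfloor$, and take the largest admissible $q$ for which there are at most $k-4$ features. Then $q=\Theta(k/(bW))\ge M^{2b+1}$, and $b^2q=\Omega(k\log k)$. This proves Theorem 1. ∎

## III. Recognition of 3-D Objects: Positive Examples

The algorithms of [1] learn by storing views of the target. We first record that, with correspondence, this can take a number of examples independent of $k$. In that setting, images are ordered tuples, and $d_B$ is replaced by $\|v-v'\|=\max_i|v_i-v_i'|$. Consider the following version of the closure algorithm [10].

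```
begin LEARN-CAUTIOUS;
  1) store the sample S;
  2) reject an image v if some object has all of S positive and v negative;
  3) otherwise accept v.
end
```

**Proposition:** With correspondence, affine poses, and $\gamma>3$, this algorithm makes no false alarms and succeeds from $O(\varepsilon^{-1}\log(2/\delta))$ positive examples. The constant depends only on $\gamma$.

*Proof:* The target itself causes each of its negative images to be rejected in step 2.

As observed by Ullman and Basri [19], the exact views of an object $X$ form a linear space $\mathcal V_X$, here of dimension at most 8. Given positive images $v^1,\dots,v^{m+1}$, choose $w^l\in\mathcal V_X$ within $1$ of $v^l$. Let $K$ be the symmetric convex hull of the $w^l$, and put $\rho=1-3/\gamma$. By the usual volume bound, there is a set $J$ of at most $C=(1+2/\rho)^8$ indices such that the sets $w^j+\rho K$, $j\in J$, contain every $w^l$.

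Suppose that all $v^j$, $j\in J$, are positive for $Y$. The seminorm $f=\operatorname{dist}(\cdot,\mathcal V_Y)$ is at most $2$ at these $w^j$. Hence $\max_Kf\le2+\rho\max_Kf$, and
$$f(v^l)\le1+2\gamma/3<\gamma\quad\text{for all }l.$$
Thus every $v^l$ with $l\notin J$ is accepted after training on the other $m$ images. By symmetry, the expected miss rate is at most $C/(m+1)$.

A batch of $\lceil2C/\varepsilon\rceil$ examples therefore succeeds with probability at least $1/2$. The accepted set grows with the sample, so $\lceil\log_2(1/\delta)\rceil$ batches suffice. ∎

Without correspondence, every learner needs far more.

**Theorem 2:** Fix $\gamma>1$ and $\eta>0$. For sufficiently large $k$ and all $\varepsilon,\delta\le1/4$, recognition without correspondence has
$$m^+\ge\frac{k^{2-\eta}}{\varepsilon}\ \text{ for rigid poses},\qquad m^+\ge\frac{k^{3-\eta}}{\varepsilon}\ \text{ for affine poses}.\tag{4}$$
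The first bound holds even if all positive examples arise from rotations about one axis.

*Proof:* A *star* of size $N$ consists of images $v_1,\dots,v_N$, all positive for an object $X$, and objects $Y_1,\dots,Y_N$ such that $Y_i$ has $v_i$ negative and all the other images positive.

**Stars force large samples.** We recall the standard argument. Let $D^+$ give mass $4\varepsilon/(N-1)$ to each $v_i$ with $i<N$, and the remaining mass to $v_N$. With target $X$, a successful classifier accepts at least three quarters of the first $N-1$ images. Some $v_i$, $i<N$, is therefore accepted with probability at least $9/16$.

Now take the target $Y_i$, move the mass of $v_i$ to $v_N$, and concentrate $D^-$ on $v_i$. The learner must accept $v_i$ with probability at most $1/4$. Samples of size $m$ from the two experiments can be coupled to differ with probability at most $4\varepsilon m/(N-1)$. Consequently,
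$$m^+\ge\frac{5(N-1)}{64\varepsilon}.\tag{5}$$

We build $X$ from parallel rods. Each $Y_i$ has small gaps in some rods, and the gaps line up in just one view. To serve many views with few rods, we use a set with many small projections and one injective projection. This device comes from sum-difference examples for the arithmetic Kakeya problem; see Tao [20, Sec. 4]. Here it is applied at $h$ scales simultaneously.

**The object.** Let $d=1$ for rigid poses and $d=2$ for affine poses. Fix an integer $h>6/\eta$. For an integer $\theta\ge8$, put
$$W=\lceil6\gamma\rceil+1,\quad r=2W,\quad D=4\theta r,\quad \ell=50h^2r^2\theta^2,\quad B=2\ell.$$
A *slice* is a vector $w=(w_1,\dots,w_d)$, and a *view index* is a vector $U=(u_0,\dots,u_d)$, of the form
$$w_c=\sum_{i=1}^hw_{ci}B^{-i},\qquad u_c=\sum_{i=1}^hu_{ci}B^i,$$
with integer digits $0\le w_{ci}<r$ and $0\le u_{ci}<\theta$. When $d=1$, set $w_2=u_2=0$. Slices lie in $[0,1]^2$, and there are $N=\theta^{(d+1)h}$ view indices. Define
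$$\mu(w)=1-w_1/\theta,\qquad U(w)=u_0+u_1w_1+u_2w_2,\qquad t(U)=(u_1+u_0/\theta,\;u_2).$$
Then $1/2\le\mu\le1$ on $[0,1]^2$, and
$$U(w)=u_0\mu(w)+\langle t(U),w\rangle.\tag{6}$$

Expand $U(w)$ in powers of $B$ without carrying, and let $e(U,w)$ be the sum of the terms with positive exponent. It belongs to the set
$$\mathcal E=\Bigl\{\sum_{i=1}^he_iB^i:\ e_i\in\mathbb Z,\ 0\le e_i<3hr\theta\Bigr\},$$
all of whose members are multiples of $B$. At most $2h^2$ products of digits are omitted, so
$$0\le U(w)-e(U,w)\le2h^2r\theta.\tag{7}$$

For every slice $w$ and every $e\in\mathcal E$, the object $X$ has a *rod* $(w,e)$. It consists of $2\ell+1$ features at unit spacing, parallel to the $x$-axis and centered at
$$\frac1{\mu(w)}\bigl(-De,\;w_2/2,\;Dw_1\bigr).$$
All ordinates lie in $[0,1]$. For fixed $h$ and $\gamma$, the number of features is at most
$$r^{dh}(3hr\theta)^h(2\ell+1)=O(\theta^{h+2}).\tag{8}$$

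**The views and the gaps.** Let $S_U$ be the shear with $s=2Dt_2(U)$ and $t=t_1(U)$. Thus $s=0$ when $d=1$. Put $v_U=S_UX$ and $\xi_U=-Du_0$. By (6), the center of rod $(w,e)$ has abscissa
$$\xi_U+D\,\frac{U(w)-e}{\mu(w)}$$
in this view. If $e=e(U,w)$, then (7) places the center within $16h^2r^2\theta^2$ of $\xi_U$. Call these rods *active*; there is one per slice. For any other rod, $|U(w)-e|\ge\ell$, so all its abscissas are at least $\ell$ from $\xi_U$.

To obtain $Y_U$, take the features whose abscissas under $S_U$ lie in $(\xi_U-W,\xi_U+W)$, and slide them along their rods to abscissa $\xi_U+W$. This opens a gap of length $2W$ in each active rod. The image $v_U$ has an abscissa within $1/2$ of $\xi_U$, whereas $S_UY_U$ has none closer than $W$. Hence
$$d_H(S_UY_U,v_U)\ge W-\tfrac12\ge6\gamma.\tag{9}$$

**The gaps are hidden in every other view.** Let $U'\ne U$ and $\Delta=t(U')-t(U)$. Changing the shear translates each rod. Under $S_{U'}$, the gap in slice $w$ is centered at
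$$\xi_U+Df(w),\qquad f(w)=\langle\Delta,w\rangle/\mu(w).$$

Let $i$ be the highest position at which a digit of $U'$ differs from the corresponding digit of $U$. The coefficient of $B^i$ in $t(U)$ is $(u_{1i}+u_{0i}/\theta,u_{2i})$. It determines these digits, and its entries are multiples of $1/\theta$ in $[0,\theta)$. Since $B\ge4\theta^2$,
$$\frac{B^i}{2\theta}\le\|\Delta\|_\infty\le2\theta B^i.$$
Choose $c\le d$ with $|\Delta_c|=\|\Delta\|_\infty$. On $[0,1]^2$,
$$\frac{\partial f}{\partial w_c}=\frac1\mu\Bigl(\Delta_c+\mathbf 1_{c=1}\frac{\langle\Delta,w\rangle}{\theta\mu}\Bigr).$$
As $\theta\ge8$, this derivative has constant sign and absolute value between $\|\Delta\|_\infty/2$ and $3\|\Delta\|_\infty$.

Partition the active rods into groups of $r$ whose slices differ only in the digit $w_{ci}$. Within a group, the distance between two gap centers is at least $D/(4\theta)=2W$ and at most $6D\theta r=24r^2\theta^2$. The open gaps of the group are therefore disjoint. Moreover, each rod of the group extends across all of them, because
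$$16h^2r^2\theta^2+24r^2\theta^2+W\le\ell.$$

Let $F(\xi)$ and $F'(\xi)$ count the features of the group with abscissa at most $\xi$ under $S_{U'}$, before and after the sliding. Outside the gaps, $F'=F$. Inside a gap, $0\le F-F'\le2W=r$. There, each of the $r$ original rods has a feature in $(\xi-1,\xi]$, so $F(\xi)-F(\xi-1)\ge r$. It follows that
$$F(\xi-1)\le F'(\xi)\le F(\xi)\quad\text{for all }\xi.$$
Matching the features in sorted order thus changes abscissas by at most $1$. Ordinates also change by at most $1$. Doing this in every group, and leaving the inactive rods fixed, gives
$$d_B(S_{U'}Y_U,v_{U'})\le2.\tag{10}$$

By (9), (10), and Lemma 1, we obtain a star of size $\theta^{(d+1)h}$. Take the largest $\theta$ for which the count in (8) is at most $k-4$. Then
$$N=\Omega\bigl(k^{(d+1)h/(h+2)}\bigr).$$
The exponent exceeds $d+1-\eta$, so (5) gives (4). ∎

## IV. Discussion

The two linear estimates of [1] behave very differently once location uncertainty is part of the task. With correspondence, affine poses, and $\gamma>3$, the dependence on $k$ disappears. Without correspondence, a learner that sees the feature positions and receives labeled examples can replace the retinal factor $n$ by $\log k$, and no further reduction is possible in the worst case.

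A learner that only collects views of its target is worse off. By Theorems 1 and 2, withholding the negative examples costs a factor of at least $k^{1-o(1)}$ for rigid poses and $k^{2-o(1)}$ for affine poses. This applies to LEARN-CLF and to any rule for interpolating stored views.

These results do not contradict a capacity bound for a fixed retina, or the experiments of [1] on random objects with four to six points. Our objects are much larger than the tolerance and have many features that line up in projection. The distributions and the displacements are chosen adversarially.

The labeled rate is determined up to constants depending on $\gamma$. For positive examples without correspondence, we have proved only lower bounds, and we do not know whether the exponents 2 and 3 are optimal.
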